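# On the second-order sample complexity of PAC learning halfspaces under the uniform distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, for every fixed $\gamma>0$, the number of examples needed to PAC learn homogeneous halfspaces under the uniform distribution on the unit sphere in $\mathbf R^d$ is

$$\alpha(\epsilon)\,d+\sqrt{V(\epsilon)\,d}\;\Phi^{-1}(1-\delta)+O\!\left(\frac{d^{\gamma}+\log(1/\delta)}{\epsilon}\right).$$

Here $\Phi$ is the normal distribution function, and $\alpha$ and $V$ are given by one-dimensional integrals. The lower bound allows arbitrary hypotheses. The upper bound is attained by a convex program.

## 1 Introduction

A PAC learner [Val84] sees independent random points labeled by an unknown function from a known class. With probability at least $1-\delta$, it must return a hypothesis that errs on a fresh point with probability less than $\epsilon$. Following Benedek and Itai [BI91], we fix the distribution of the points and ask how many examples are required. Our class is the homogeneous halfspaces in $\mathbf R^d$, and our distribution is uniform on the sphere.

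Long [Lon95] proved that
$$\Omega\left(\frac d\epsilon+\frac1\epsilon\log\frac1\delta\right)\tag{1}$$
examples are required, and later gave an upper bound of the same order [Lon03]. Balcan and Long [BL13] extended both bounds to log-concave distributions. Hanneke [Han16] proved the upper bound for every class of VC-dimension $d$. These results leave a constant factor undetermined.

We determine the sample complexity up to an additive $O((d^\gamma+\log(1/\delta))/\epsilon)$. For fixed $\delta$ this is a relative error of $d^{-1+\gamma}$, uniformly in $\epsilon$. With the coefficients replaced by their limiting values for small $\epsilon$, the two main terms are
$$\frac{0.4417\,d+0.4994\,\sqrt d\;\Phi^{-1}(1-\delta)}{\epsilon}.$$
Thus, when $1\ll\log(1/\delta)\ll d$, lowering the failure probability from $1/2$ to $\delta$ costs $(1+o(1))\sqrt{2Vd\log(1/\delta)}$ examples. This has order $\sqrt{d\log(1/\delta)}/\epsilon$, which is much larger than the second term of (1). The expansion has the form of the normal approximation in channel coding [PPV10]. When $\log(1/\delta)$ is of order $d$ or more, it adds nothing to the known bounds.

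The proof has two parts. First we derive an exact formula for the error distribution of one convex learner, and extract a normal approximation from it. We start from the Kac–Rice formula, which was applied to empirical risks in [MBB20, AMS25]. A change of variables, as in Steiner's formula, then leads to a reweighted form of the auxiliary problem in Gordon's comparison method (see [TOH15]).

Second, we show that other learners can improve on this learner's error only by a relative amount of about $d^{-1+\gamma}$. The reason is that, seen from its output, the consistent halfspaces are spread almost evenly over all directions. A second moment calculation shows this to precision about $d^{-1/2}$, which is just too weak to identify the $\sqrt d$ term. We go further by bounding high traces, using a cancellation in their expansion. A covariance bound of similar strength for the Sherrington–Kirkpatrick model appears in [EG24].

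The closest earlier work concerns the limit in which $d\to\infty$ with $m/d$ fixed, where $m$ is the number of examples. Opper and Haussler [OH91] computed the optimal error in this limit by the replica method, and Barbier, Krzakala, Macris, Miolane and Zdeborová [BKM+19] proved their formula. Our coefficient $\alpha$ is the inverse of their learning curve and is not new. Neither is the idea of attaining that curve by minimizing a specially designed loss. Our loss is essentially that of [KC96, BTG97], and rigorous first-order results on such losses are in [TPT20, AKLZ20]. These limits do not depend on $\delta$. Our contribution is the second term, its optimality among all learners, and the remainder bound.

## 2 Definitions

Let $\mathrm{HALF}_d$ consist of the indicator functions of the sets $\{\vec x\in\mathbf R^d:w\cdot\vec x\ge0\}$. Let $\mathrm{UBALL}_d$ be the uniform distribution on the unit sphere $S^{d-1}$. The *error* of a hypothesis is the $\mathrm{UBALL}_d$-measure of the set where it differs from the target. A learner maps labeled samples to hypotheses, subject only to measurability, and it *fails* if its error is at least $\epsilon$. As in [Lon95], $m(\mathrm{HALF}_d,\mathrm{UBALL}_d,\epsilon,\delta)$ is the least sample size at which some learner fails with probability at most $\delta$ on every target.

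Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $\phi_\Sigma$ be the centered normal density with covariance $\Sigma$. For real $t$, put
$$a=\frac{\phi(t)}{\Phi(t)},\qquad h=t+a,\qquad v=ah,\qquad \ell=-\log\Phi(t)-\frac{a^2}2 .$$
Both $a$ and $h$ are bijections from $\mathbf R$ to $(0,\infty)$. We write $a(h),v(h),\ell(h)$ when $h$ is the variable, and $v[a]$ when $a$ is. Set $\ell(h)=\infty$ for $h\le0$.

Given $\epsilon$, put
$$\theta=\pi\epsilon,\qquad b=\cot\theta,\qquad T=\tan^2\theta,\qquad\kappa=1+T.$$
With $t$ drawn from the density $2\Phi(t)\phi_{1/T}(t)$, define
$$I=\mathbf Ea^2,\qquad G=\mathbf E\,a^2(1-v),\qquad W=\mathbf Ev^2,$$
$$\alpha=\frac1{\kappa I},\qquad V=\alpha\,\frac{\mathbf Ea^4+4G}{I^2}-\alpha-2\alpha^2 .$$
Integration by parts gives $\mathbf E[f'(t)+f(t)(a-Tt)]=0$. Taking $f=a$ and $f=a^3$, and using $da/dt=-v$ and $at=v-a^2$, we get
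$$\mathbf Ev=I,\qquad \kappa\,\mathbf E\,a^2(a^2-v)=2\,\mathbf E\,a^2v=2(I-G).\tag2$$
Hence, as $\epsilon\to0$,
$$\epsilon\alpha\to\frac1{\sqrt{2\pi}\int\phi^2/\Phi}\approx0.4417,\qquad \frac V{\alpha^2}\to2-\frac{\int\phi^4/\Phi^3}{3\int\phi^2/\Phi}\approx1.278 .$$

For a vector $h\in(0,\infty)^m$, let $a$ and $v$ be the vectors with entries $a(h_i)$ and $v(h_i)$. Let $L(h)=\sum_i\ell(h_i)$ and $D=\operatorname{diag}(\ell''(h_i))$, and let $D_a$ be the compression of $D$ to $a^\perp$. Inequalities between vectors are coordinatewise. Finally, $n=d-1$ and $N=d-2$.

## 3 The expansion

Our main result is the following.

**Theorem 1** *For every $\gamma>0$ there is a $C_\gamma$ such that, for all $d\ge2$, $0<\epsilon\le0.49$ and $0<\delta\le0.99$,*
$$\left|m(\mathrm{HALF}_d,\mathrm{UBALL}_d,\epsilon,\delta)-\alpha d-\sqrt{Vd}\;\Phi^{-1}(1-\delta)\right|\le C_\gamma\,\frac{d^\gamma+\log(1/\delta)}\epsilon .$$

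Until the final paragraph of the proof, $d$ is assumed large. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, are absolute in Section 3.1. They may depend on $\gamma$ in Section 3.2. They never depend on $d$, $\epsilon$ or $\delta$.

We begin with some standard tools.

**Lemma 2 ([Sam53])** *For all $t$, $0<v<1$ and $dv/dt<0$.*

Differentiation gives
$$\frac{dh}{dt}=1-v,\qquad a\frac{dv}{dt}=a^2(1-v)-v^2,\qquad \ell'(h)=-a,\qquad\ell''(h)=\frac v{1-v}.\tag3$$
So $a^2(1-v)<1$, and $\ell$ is decreasing and strictly convex. As $h\to0$, we have $v\to1$ and $\ell\to\infty$. As $h\to\infty$, each of $a,v,\ell$ is $O(e^{-h^2/4})$. A standard normal variable conditioned to be less than $t$ has mean $-a$ and variance $1-v$.

**Lemma 3 (Kac–Rice formula; see [AW09, MBB20])** *Let $f$ be smooth, with nonvanishing gradient, on an open set $O\subseteq\mathbf R^m$. Let $\Gamma$ be an $m\times(j+1)$ standard Gaussian matrix. For $e\in S^j$, write $\xi=\Gamma e$ and $\Gamma'=\Gamma|_{e^\perp}$. For $\Psi\ge0$, the expected sum of $\Psi(e,\Gamma)$ over the nondegenerate critical points of $e\mapsto f(\Gamma e)$ is*
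$$\int_{S^j}\mathbf E\left[1_O(\xi)\,\frac{\left|\det\left(\Gamma'^{\top}\nabla^2f(\xi)\,\Gamma'-(\nabla f(\xi)\cdot\xi)\,\mathrm{Id}\right)\right|}{(2\pi|\nabla f(\xi)|^2)^{j/2}}\,\Psi\right]de .$$
*Here $de$ is surface measure, $\xi$ is standard Gaussian, and, given $\xi$, the columns of $\Gamma'$ are independent standard Gaussians in $\nabla f(\xi)^\perp$.*

This is the coarea formula for the two projections of $\{(e,\Gamma):\Gamma'^\top\nabla f(\Gamma e)=0\}$, which is a manifold because $\nabla f\neq0$.

**Lemma 4**

*(a) ([Zai87, Theorem 1.1], in coupling form.) Let $\eta_i$ be independent centered vectors in $\mathbf R^2$. Suppose that for all $j\ge3$ and all $y,y'$,*
$$|\mathbf E(\eta_i\cdot y)^2(\eta_i\cdot y')^{j-2}|\le\tfrac12j!\,(\tau|y'|)^{j-2}\,\mathbf E(\eta_i\cdot y)^2 .$$
*Then for each $l>0$, $\sum\eta_i$ can be coupled with a centered Gaussian vector of the same covariance so that they differ by more than $l$ with probability at most $Ce^{-cl/\tau}$.*

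*(b) ([LV07].) A log-concave density on $\mathbf R$ or $\mathbf R^2$ with covariance $\Sigma$ is at most $C/\sqrt{\det\Sigma}$ everywhere, and at least $c/\sqrt{\det\Sigma}$ at its mean.*

*(c) Let $B$ be a sum of independent Bernoulli and Poisson variables, with variance $s^2$. If $j$ is an integer, $1\le\omega\le cs$ and $|j-\mathbf EB|\le\omega s$, then*
$$\mathbf{Pr}(B=j)=\phi_{s^2}(j-\mathbf EB)\,e^{O(\omega^3/s)}.$$

**Proof of (c):** Exponential tilting preserves the form of $B$, and the third cumulant of such a sum is at most its variance in absolute value. So a tilt of size $O(\omega/s)$ moves the mean to $j$. It multiplies the variance by $1+O(\omega/s)$ and contributes the factor $\exp(-(j-\mathbf EB)^2/2s^2+O(\omega^3/s))$. The tilted characteristic function has modulus at most $e^{-cs^2y^2}$ for $|y|\le\pi$. Fourier inversion therefore gives mass $(2\pi\operatorname{Var})^{-1/2}(1+O(1/s))$ at the tilted mean. □

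### 3.1 The $\alpha d$ and $\sqrt{Vd}$ terms

Multiplying the examples by independent $\chi_d$-distributed radii makes them standard Gaussian and does not change their labels. A deterministic learner can generate the radii from one extra example. So we work with Gaussian examples, labels $\pm1$, and a target with unit normal $w$.

Let $X$ be the $m\times d$ matrix whose rows are the examples multiplied by their labels. Its density with respect to Gaussian measure is $2^m1[Xw>0]$. The labels are uniform and independent of $X$, whatever $w$ is.

Our learner outputs the halfspace with normal
$$\hat w=\operatorname*{argmin}_{|w'|\le1}L(bXw').$$
Every minimizer has unit length, because $\ell$ is strictly decreasing. The set of minimizers is convex, so there is only one. The optimality condition makes $\hat w$ a positive combination of the rows of $X$, so its angle $\Theta$ with $w$ is acute. Put
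$$\hat h=bX\hat w,\qquad\hat\Delta=\frac{\tan^2\Theta}{T}-1 .$$
The error is $\Theta/\pi$, so the learner fails exactly when $\hat\Delta\ge0$. The law of $\hat\Delta$ does not depend on $w$.

Fix $\Delta\in[0,1]$. Put $r=\sqrt{1+\Delta}$, $\theta'=\arctan(r\tan\theta)$ and $\sigma=b\sin\theta'$. We will express $\mathbf{Pr}(\hat\Delta\ge\Delta)$ through an *auxiliary experiment* with independent coordinates. Let $g,\xi'\in\mathbf R^m$ be independent, with half-normal and standard normal entries respectively. Put
$$u=b\cos\theta'\,g+\sigma\xi',\qquad z=\cos\theta'\,\xi'-\sin\theta'\,g .$$
Then $\xi'/\sigma=Tu+z/r$, and $(u_i,rz_i)$ has density $2\phi_{1/T}(u)\phi_{r^2}(y)1[y<u]$ at $(u,y)$.

For $\chi>0$, let $h_i=h_i(\chi)$ be the unique solution of $h_i-\chi a(h_i)=u_i$. Let $p_i=\chi v_i/(1-v_i+\chi v_i)$, and define
$$A(\chi)=\frac{\chi^2|a|^2}{\sigma^2}-N,\qquad S(\chi)=\sum_ia_i(rz_i+\chi a_i),\qquad\zeta(\chi)=\sum_i\left(\frac{\chi a_i\xi_i'}\sigma+p_i\right).$$
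We have $\partial a_i/\partial u_i=-p_i/\chi$ and $\partial a_i/\partial\chi=-a_ip_i/\chi$. Since $p_i<1$, the function $A$ is strictly increasing. Call its root $\chi_*$, if it has one. Put $Y=A(1)-2\kappa S(1)$.

**Lemma 5** *We have $I,G,W,I-W\asymp\epsilon$ and $\alpha\asymp\sqrt V\asymp1/\epsilon$. For all $\chi$ and $\Delta$, $\mathbf E\zeta(\chi)=0$. At $\Delta=0$,*
$$\mathbf EA'(1)=2\kappa mG,\qquad\mathbf ES'(1)=mG,\qquad\mathbf EY=\frac m\alpha-N,\qquad\frac{d\,\mathbf EY}{d\Delta}=m(TG+\kappa W),$$
$$\operatorname{Var}\zeta(1)=\frac m\alpha+mW,\qquad\operatorname{Cov}(Y,\zeta(1))=-\frac{2m}\alpha,\qquad\operatorname{Var}Y=\frac m\alpha\left(2+\frac V{\alpha^2}\right).$$

**Proof:** The density of $t$ is at most $C\epsilon\Phi(t)$, and it is at least $c\epsilon$ on $[0,1]$. Together with (2), this gives the orders of $I,G,W,I-W$ and $\alpha$.

Regard $f=\chi a_i/\sigma$ as a function of $\xi_i'$. The $i$th summand of $\zeta$ is $f\xi_i'-f'$. By Gaussian integration by parts (Stein's identities), it has mean $0$ and variance $\mathbf Ef^2+\mathbf Ef'^2$. Since $\sigma^{-2}=r^{-2}+T$, this variance is $\kappa I+W$ when $\chi=r=1$.

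Now take $\chi=r=1$ and drop the index $i$. Then $u=t$ has the law of Section 2, and $p=v$. Given $t$, the variable $\bar z=z+a$ has mean $0$ and variance $1-v$. The summands of $A'$, $S'$, $Y+N$ and $\zeta$ are, in that order,
$$2\kappa a^2(1-v),\qquad a^2(1-v)-va\bar z,\qquad\kappa(a^2-2a\bar z),\qquad a\bar z+\kappa(v-a^2).$$
This gives the three means and $\operatorname{Var}Y$. By (2), the covariance of the last two summands is $-2\kappa(I-G)-2\kappa G=-2/\alpha$.

The logarithmic derivative in $\Delta$ of the density of $(u,rz)$ is $(z^2-1)/2$ at $\Delta=0$. The moments of the truncated normal give
$$\mathbf E[z^2-1\mid t]=a^2-v,\qquad\mathbf E[a\bar z(z^2-1)\mid t]=-a^2(1-v)-v^2 .$$
Also $d\sigma^{-2}/d\Delta=-1$. By (2), the derivative of $\mathbf EY/m$ is $-I+(I-G)+\kappa(G+W)=TG+\kappa W$.

Finally, Cauchy–Schwarz for $Y$ and $\zeta(1)$ gives $2+V/\alpha^2\ge4/(1+\alpha W)$. Since $\alpha W\le W/I\le1-c$, we get $V\ge c\alpha^2$. The bound $V\le C\alpha^2$ follows from the definition. □

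When $\chi_*$ exists and $S(\chi_*)\ge0$, evaluate $a$ and $D$ at $h(\chi_*)$. Conditionally on $(g,\xi')$, let $B$ be the sum of the following independent variables:

- a Poisson variable with mean $N+\chi_*\,a\cdot\xi'/\sigma$ (the next proof shows that this is positive);
- Bernoulli variables whose means are the eigenvalues of $\chi_*D_a(\mathrm{Id}+\chi_*D_a)^{-1}$.

Eigenvalue interlacing gives
$$\mathbf E[B\mid g,\xi']=N+\zeta(\chi_*)+O(1),\qquad\operatorname{Var}(B\mid g,\xi')=N+\zeta(\chi_*)-\sum_ip_i^2+O(1).\tag4$$

Return to the learning problem. Let $\tilde w$ minimize $L(bXw')$ over the solid cap $\{|w'|\le1,\ w'\cdot w\ge\cos\theta'\}$. As before, $\tilde w$ is unique and has unit length. By convexity, $\hat\Delta\ge\Delta$ exactly when $\tilde w$ is on the rim of the cap, that is, when $\tilde w=\cos\theta'\,w+\sin\theta'\,e$ for a unit vector $e\perp w$. In that case put
$$\tilde h=bX\tilde w,\qquad\tilde S=r\,a(\tilde h)\cdot X(\cos\theta'\,e-\sin\theta'\,w).$$

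**Lemma 6** *There is a number $K_N=\sqrt{4\pi N}\,(1+O(1/N))$ such that, for every $\Psi\ge0$,*
$$\mathbf E\left[1[\hat\Delta\ge\Delta]\,\Psi(\tilde h,\tilde S)\right]=K_N\,\mathbf E\left[1[\chi_*\text{ exists},\ S(\chi_*)\ge0]\ \mathbf{Pr}(B=N\mid g,\xi')\,\Psi(h(\chi_*),S(\chi_*))\right].$$

**Proof:** Write $g=Xw$ and $\Gamma=X|_{w^\perp}$. These are independent, with half-normal and standard normal entries. At the rim point $w'$ given by $e$, we have $h=bXw'=b\cos\theta'\,g+\sigma\xi$, where $\xi=\Gamma e$. This point is critical along the rim exactly when
$$X^\top a=\lambda_1w'-\lambda_2w\tag5$$
for some $\lambda_1,\lambda_2$. In that case $\lambda_2\sin\theta'=a\cdot(\cos\theta'\,\xi-\sin\theta'\,g)$.

If $\lambda_2\ge0$, then $\lambda_1>0$ and $a\cdot\xi>0$, because $a\cdot g>0$. So by the Karush–Kuhn–Tucker conditions, there is exactly one critical point with $\lambda_2\ge0$ when $\hat\Delta\ge\Delta$, namely $\tilde w$, and there is none otherwise. It is nondegenerate.

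Apply Lemma 3 conditionally on $g$. The left side of the identity becomes
$$\operatorname{area}(S^N)\;\mathbf E\left[1[h>0,\lambda_2\ge0]\,(2\pi|a|^2)^{-N/2}\det\left(\sigma\Gamma'^\top D\Gamma'+(a\cdot\xi)\mathrm{Id}\right)\Psi\right].$$
By Cauchy–Binet, the mean of the determinant over $\Gamma'$ is $N!$ times the coefficient of $y^N$ in
$$F(y)=e^{y\,a\cdot\xi}\det(\mathrm{Id}+y\sigma D_a).$$
Take $y=\sqrt N/|a|$, and substitute $\xi'=\xi-ya$. Then $h-\sigma ya=u$, so $\sigma y=\chi_*$. The substitution is therefore a bijection onto the set where $\chi_*$ exists. Under it, $r\lambda_2\sin\theta'=S(\chi_*)$, and $y\,a\cdot\xi$ is the Poisson mean in the definition of $B$. The coefficient above thus equals $y^{-N}F(y)\,\mathbf{Pr}(B=N\mid g,\xi')$.

The Jacobian of $\xi\mapsto\xi-\sqrt N\,a/|a|$ is $\det(\mathrm{Id}+y\sigma D_a)$. Moreover
$$e^{y\,a\cdot\xi}e^{-|\xi|^2/2}=e^{N/2}e^{-|\xi'|^2/2}.$$
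So the substitution absorbs $F(y)$, and the identity holds with $K_N=N!\operatorname{area}(S^N)\,(e/2\pi N)^{N/2}$. Stirling's formula gives the stated value. □

From now on, write
$$x=\frac{m-\alpha d}{\sqrt{Vd}},\qquad\lambda=\frac{\alpha^2(TG+\kappa W)}{\sqrt V}\asymp1 .$$
Fix a smooth function $F_0:[0,\infty)\to[0,1]$ that equals $1$ on $[1,2]$ and vanishes outside $[1/2,3]$.

**Lemma 7** *There is a $c_0>0$ such that the following hold whenever $\Delta\geq 0$ and $|x|+\sqrt n\Delta+\log n\le\omega\le c_0\sqrt n$.*

*(a) $\mathbf{Pr}(\hat\Delta\ge\Delta)=\Phi(-x-\lambda\sqrt n\Delta)\exp(O(\omega^3/\sqrt n))$.*

*(b) Let $\Delta=0$. Outside an event of probability $e^{-\omega^2}$, the inequality $\hat\Delta\ge0$ implies*
$$\tilde S\le C\omega\sqrt n,\qquad\sum_iv(\tilde h_i)\le n+C\omega\sqrt n,\qquad\sum_iF_0(\tilde h_i)\ge cn .$$

**Proof:** Work in the auxiliary experiment. We have $m/\alpha=d+O(\omega\sqrt n)$ and $m\epsilon\asymp n$.

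Consider the sums in $A$, $S$ and $\zeta$, together with $\sum p_i^2$, $\sum v_i$ and $\sum F_0(h_i)$. Use (3) and $\partial t_i/\partial\chi=a_i/(1-v_i+\chi v_i)$. For $\chi\in[1/2,2]$, they show that each summand and its first two derivatives in $\chi$ are bounded by
$$\Xi_i=C(1+u_i^2+z_i^2)\exp(-c\max(u_i,0)^2).$$
We have $\mathbf E\,\Xi_i^j\le C^jj!\,\epsilon$ for all $j\ge1$. The means of the sums and their derivatives, and the covariances of the sums, differ by $O(n\Delta)$ from their values at $\Delta=0$.

Fix a large constant $C_0$, and then choose $c_0$ small. By Bernstein's inequality, the following hold outside an event of probability $e^{-C_0\omega^2}$. First, $\sum\Xi_i=O(n)$. Second, at $\chi=1$ all these sums and their first derivatives are within $O(\omega\sqrt n)$ of their means.

When these bounds hold, Lemma 5 and Taylor's theorem show that $\chi_*$ exists, and that
$$\chi_*-1=-\frac{A(1)}{2\kappa mG}+O\!\left(\frac{\omega^2}n\right)=O\!\left(\frac\omega{\sqrt n}\right),$$
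$$S(\chi_*)=-\frac Y{2\kappa}+O(\omega^2),\qquad\zeta(\chi_*)=\zeta(1)+O(\omega^2).$$
The last estimate uses $\mathbf E\zeta'(1)=0$. At $\chi_*$, we also have $\sum v_i=mI+O(\omega\sqrt n)$ and $\sum F_0(h_i)\ge cn$. Since $\alpha I\le1$, part (b) follows from Lemma 6.

For (a), put $s^2=N-mW\asymp n$. Off the exceptional event, (4) and Lemma 4(c) give
$$\mathbf{Pr}(B=N\mid g,\xi')=\phi_{s^2}(\zeta(1))\exp(O(\omega^3/\sqrt n)).$$

Each summand of the vector $(Y,\zeta(1))$ has covariance at least $c\epsilon\,\mathrm{Id}$. Indeed, the density of $(u_i,z_i)$ is at least $c\epsilon$ on $[0,1]\times[-1,0]$. By the formulas in the proof of Lemma 5, no nontrivial combination of the two coordinates is constant on that square when $\Delta=0$. Compactness makes this uniform in $T$ and in small $\Delta$.

The centered summands therefore satisfy the hypothesis of Lemma 4(a) with $\tau=O(1)$. Outside a further event of probability $e^{-C_0\omega^2}$, the vector $(Y,\zeta(1))$ is within $O(\omega^2)$ of a Gaussian vector $(Y^\circ,\zeta^\circ)$ with the same mean and covariance. By Lemma 6, $\mathbf{Pr}(\hat\Delta\ge\Delta)$ lies between two quantities of the form
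$$K_N\,e^{O(\omega^3/\sqrt n)}\left(\mathbf E\left[\phi_{s^2}(\zeta^\circ)1[Y^\circ\le y]\right]+O(e^{-C_0\omega^2})\right),\qquad y=O(\omega^2).\tag6$$

Put $s_1^2=s^2+\operatorname{Var}\zeta(1)$. The expectation in (6) equals
$$\frac1{\sqrt{2\pi s_1^2}}\;\Phi\!\left(\frac{y-\mathbf EY}{\sqrt{\operatorname{Var}Y-\operatorname{Cov}(Y,\zeta(1))^2/s_1^2}}\right).$$
By Lemma 5, up to factors $1+O(\omega/\sqrt n)$, we have $s_1^2=2d$, and the quantity under the second root is $dV/\alpha^2$. The first factor thus cancels $K_N$. Also
$$\mathbf EY=(m-\alpha d)/\alpha+m(TG+\kappa W)\Delta+O(\omega^2).$$
So the argument of $\Phi$ is $-x-\lambda\sqrt n\Delta+O(\omega^2/\sqrt n)$. Dropping the last term changes $\Phi$ by a factor $\exp(O(\omega^3/\sqrt n))$.

Finally, $\Phi(-x-\lambda\sqrt n\Delta)\ge e^{-C\omega^2}$ with $C$ independent of $C_0$. The additive error in (6) is therefore negligible. □

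### 3.2 The remainder term

We now show that when our learner fails, even narrowly, every other learner is likely to fail as well. Let $w$ be uniformly distributed, and fix $\gamma\in(0,1/100]$.

**Definition 8** *A vector $h\in(0,\infty)^m$ is* $\eta$-regular *if*
$$\sum_iv_i\le(1+\eta)n,\qquad\#\{i:1/2\le h_i\le3\}\ge c_*n,\qquad\sum_i\frac1{1+h_i^2}\le C_*n .$$

Here $c_*$ and $C_*$ are absolute constants, supplied by the next proof.

**Lemma 9** *For each sufficiently small $\eta>0$ there is a $c_\eta>0$ such that, if $|x|\le c_\eta\sqrt n$ and $n$ is large, then*
$$\mathbf{Pr}(\hat\Delta>\eta)+\mathbf{Pr}(0\le\hat\Delta\le\eta,\ \hat h\text{ is not }\eta\text{-regular})\le e^{-c_\eta n}.$$

**Proof:** For the first term, apply Lemma 7(a) with $\Delta=\eta$ and $\omega=2\eta\sqrt n$.

For the second, let $g$ and $\Gamma$ be as in the proof of Lemma 6, and put $\mu_i=1/(1+b^2g_i^2)$. Since $\mathbf E\mu_i\le C\epsilon$, we have $\sum\mu_i\le Cn$ with probability $1-e^{-n}$. Given this, the standard bound on the norm of a Gaussian matrix gives $\|\operatorname{diag}(\sqrt{\mu_i})\,\Gamma\|^2\le Cn$ with probability $1-e^{-n}$.

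Suppose $h=bX(\cos\vartheta\,w+\sin\vartheta\,e)$, where $e\perp w$ is a unit vector, $\vartheta$ is acute and $\tan\vartheta\le2\tan\theta$. Then
$$(1+h_i^2)^{-1}\le C\mu_i\left(1+(\Gamma e)_i^2\right).$$
So the third condition of Definition 8 holds for all such $h$ at once. In particular it holds for $\hat h$, and for the vector $\tilde h$ defined with $\Delta=0$.

To obtain the other two conditions, we compare $\hat h$ with $\tilde h$. Let
$$E_i=\ell(\tilde h_i)-\ell(\hat h_i)-\ell'(\hat h_i)(\tilde h_i-\hat h_i)\ge0 .$$
The optimality of $\hat w$, followed by convexity and (5), gives
$$\sum_iE_i\le L(\tilde h)-L(\hat h)\le b\lambda_2(\cos\theta-\cos\Theta)\le C\tilde S .$$

Let $F$ be $v$ or $F_0$. We claim that for each $\eta'>0$ there is a $C_{\eta'}$ such that
$$|F(\tilde h_i)-F(\hat h_i)|\le\frac{\eta'}{1+\tilde h_i^2}+\frac{\eta'}{1+\hat h_i^2}+C_{\eta'}E_i .$$
Suppose that the first two terms do not suffice. Since $F(h)=o(h^{-2})$, the smaller of the two arguments is then bounded in terms of $\eta'$. Since $F$ is uniformly continuous, their distance is bounded below. Since $\ell''$ is positive and decreasing, $E_i$ is bounded below too. This proves the claim.

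Sum the claim over $i$ and apply Lemma 7(b). Choose $\eta'$ small compared with $\eta$. Then take $\omega/\sqrt n$ to be a constant that is small compared with $\eta'/C_{\eta'}$. The first two conditions follow. □

The next lemma controls intersections of arbitrarily many constraints. For $h>0$, define
$$R_h(y)=e^{ay+\ell(h)}\,1[y<h].$$
Then $R_h\phi$ is the density of $N(a,1)$ conditioned to be less than $h$. It has mean $0$ and variance $1-v$.

**Lemma 10** *If $Z$ is standard normal and $\rho>0$, then*
$$\sup_y\mathbf ER_h(y+\rho Z)=\exp\int_\rho^1v[sa]\,\frac{ds}s .$$

**Proof:** The expectation is $\exp(\ell+ay+\rho^2a^2/2)\,\Phi(t')$, where $t'=(h-y)/\rho-\rho a$. It is log-concave in $y$, and it is largest when $\phi(t')/\Phi(t')=\rho a$. Write $f(a)$ for $\ell+ah$ as a function of $a$. Substitution shows that the logarithm of the maximum is $f(a)-f(\rho a)$. By (3), $f'(a)=h=v[a]/a$. □

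For the next four lemmas, let $\eta$ be sufficiently small in terms of $\gamma$. Fix an $\eta$-regular $h$ and a number $\Delta\in(0,\eta]$, with $r$ and $\theta'$ as before. Let $U$ be an $m\times n$ matrix whose columns are independent standard Gaussians in $a^\perp$. Using normalized measure on $S^{n-1}$, define
$$K=\{e\in S^{n-1}:rUe<h\},\qquad P=\mathbf E|K|,\qquad M=\frac1P\int_Kee^\top de .$$
For a sufficiently large constant $C_1$, also define
$$\tau_*=C_1\Delta^2+n^{-1/2+\gamma},\qquad Z_*=\frac{|\{(e,e')\in K^2:|e\cdot e'|>\tau_*\}|}{P^2}.$$

**Lemma 11** *We have $\mathbf EZ_*\le\exp(-n^\gamma)$. If $\Delta\le n^{-1/2+2\gamma}$ and $k=\lceil1/\gamma\rceil$, then also*
$$\mathbf E\operatorname{tr}M^k\le Cn^{-k+1+10\gamma k}.$$

**Proof:** Let $k$ be $2$ or $\lceil1/\gamma\rceil$. The Gram matrix $Q=(q_{jl})$ of $k$ independent uniform unit vectors has density $C_{n,k}(\det Q)^{(n-k-1)/2}$, where $C_{n,k}\asymp n^{k(k-1)/4}$. Let $P_k(Q)$ be the probability that $k$ vectors with Gram matrix $Q$ all lie in $K$. Put
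$$\pi(Q)=C_{n,k}(\det Q)^{(n-k-1)/2}\,P_k(Q)/P^k,\qquad|q|=\max_{j<l}|q_{jl}| .$$
Then $\mathbf EZ_*=\int_{|q|>\tau_*}\pi(Q)\,dQ$ for $k=2$, and
$$\mathbf E\operatorname{tr}M^k=\int q_{12}q_{23}\cdots q_{k1}\,\pi(Q)\,dQ .\tag7$$

*Step 1: a generating function.* For a symmetric matrix $\Sigma$ and $s\in\mathbf C^k$, let
$$J_i(\Sigma,s)=\int_{\mathbf R^k}\phi_\Sigma(y)\prod_{j=1}^kR_{h_i}(y_j)\,e^{a_is_jy_j}\,dy .$$
Under the density $R_{h_i}\phi$, the variable $y$ is centered and subgaussian, uniformly in $h_i$. The variable $a_iy$ is uniformly subexponential, because $a_i(h_i-y)$ is nonnegative and log-concave with mean $v_i<1$. Hence $|J_i-1|\le1/2$ on a fixed complex neighborhood of $(\mathrm{Id},0)$. On this neighborhood we also have $J_i=1+O(e^{-ch_i^2})$ for large $h_i$, directly from the formula for $R_{h_i}$.

By regularity, $\Lambda=\sum_i\log J_i$ is analytic and $O(n)$ on the neighborhood. Its Taylor coefficients of degree $j$ are therefore at most $C^{j+1}n$.

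Call $\Sigma_{jl}$, for $j<l$, an *edge variable*, which meets the vertices $j$ and $l$. Call $\Sigma_{jj}-1$ and $s_j$ *vertex variables*, which meet only $j$. Call a monomial *closed* if each endpoint of each of its edges is met by at least two of its factors, counted with multiplicity.

Every monomial of $\Lambda$ is closed. To see this, use $\partial\phi_\Sigma/\partial\Sigma_{jl}=\partial_j\partial_l\phi_\Sigma$. When all variables meeting $j$ vanish, $\partial J_i/\partial\Sigma_{jl}$ has the factor $\int R_{h_i}\phi'=0$.

In particular, the only monomials of degree at most two that contain an edge are the $\Sigma_{jl}^2$. Since $\int R_{h_i}\phi''=-v_i$, their coefficient is $\frac12\sum v_i^2$. The monomials of $\log\det Q$ come from closed walks, so they are closed too.

Let $\psi(s)$ be $\Lambda$ in the case $k=1$, $\Sigma=r^2$. We have shown that
$$\Lambda(r^2Q,s)+\frac{n-k}2\log\det Q=\sum_j\psi(s_j)-\frac{b_0}2\sum_{j<l}q_{jl}^2+\mathcal R,\qquad b_0=n-k-r^4\sum_iv_i^2 .\tag8$$
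Here $\mathcal R$ is a series of closed monomials of degree at least three, each containing an edge. Regularity gives $\sum v_i^2\le\sum v_i-cn$, so $b_0\ge cn$ when $\eta$ is small.

*Step 2: an integral formula.* We have $\psi(0),\psi'(0)=O(n\Delta)$. Also $\psi''\asymp n$ near $0$ on the real line, by the second regularity condition. So there is a real $s_0=O(\Delta)$ with $\psi'(s_0)=0$, and $\psi(s_0)=O(n\Delta)$.

Take an $m\times k$ matrix with independent $N(0,r^2Q)$ rows. Conditioned on being orthogonal to $a$, its columns have the law of $rUe_1,\dots,rUe_k$. Fourier inversion gives, for $Q$ near $\mathrm{Id}$,
$$P_k(Q)=e^{-kL(h)}\left(\frac{r|a|}{\sqrt{2\pi}}\right)^k\sqrt{\det Q}\int_{\mathbf R^k}\prod_iJ_i(r^2Q,s_0\mathbf 1+\mathrm iy)\,dy .\tag9$$
The integral converges, because
$$\left|\prod_iJ_i(r^2Q,s_0\mathbf 1+\mathrm iy)\right|\le(1+c|y|^2)^{-cn}\prod_iJ_i(r^2Q,s_0\mathbf 1).\tag{10}$$
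Indeed, the ratio of corresponding factors is a characteristic function. For the $c_*n$ indices with $h_i\in[1/2,3]$, it comes from a compact family of nondegenerate densities of bounded variation. Its modulus is then at most $(1+c|y|^2)^{-1/2}$.

For $k=1$, let $Y^*\in\mathbf R^m$ have independent coordinates with densities proportional to $\phi_{r^2}(y)R_{h_i}(y)e^{a_is_0y}$. The integral in (9) is $2\pi e^{\psi(s_0)}$ times the density of $a\cdot Y^*$ at $0$. This variable is log-concave and centered, with variance $O(n)$. By Lemma 4(b),
$$P\ge c\,|a|\,n^{-1/2}\,e^{-L(h)+\psi(s_0)} .\tag{11}$$

*Step 3: moderate overlaps.* At $s=s_0\mathbf 1$ we have $|\mathcal R|\le Cn|q|(|q|^2+\Delta^2)$. By (8)–(11), there is a $q_0>0$, independent of $\eta$, such that
$$\pi(Q)\le n^C\exp(-cn|q|^2+Cn\Delta^2|q|)\qquad\text{for }|q|\le q_0 .$$
For large $C_1$, the region $\tau_*\le|q|\le q_0$ thus has $\pi$-mass at most $\exp(-cn^{2\gamma})$.

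*Step 4: large overlaps.* Consider again the matrix with independent $N(0,r^2Q)$ rows. The components of its columns along $a/|a|$ form an $N(0,r^2Q)$ vector, independent of their projections on $a^\perp$. Since $|a|\ge1$ and the least eigenvalue of $Q$ is at least $c\det Q$, this vector lies in $[-1/|a|,0]^k$ with probability at least $c|a|^{-k}(\det Q)^{k/2}$. Since $a>0$, adding a negative multiple of $a$ preserves the constraint of being less than $h$. It follows that
$$P_k(Q)\le C|a|^k(\det Q)^{-k/2}e^{-kL(h)}\prod_iJ_i(r^2Q,0).$$

Let $\rho_j=e^{-l_j}\le1$ be the diagonal entries of the Cholesky factor of $Q$. Integrate the coordinates in $J_i$ one at a time, from last to first. Lemma 10 and $r\ge1$ give
$$J_i(r^2Q,0)\le\prod_j\exp\int_{\rho_j}^1v[sa_i]\,\frac{ds}s .$$
By Lemma 2, $v[\cdot]$ has positive derivative. So regularity gives
$$\sum_iv[sa_i]\le(1+\eta)n-cn(1-s)\qquad(0<s\le1).$$
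Together with (11) and $\det Q=\prod\rho_j^2$, this yields
$$\pi(Q)\le n^Ce^{C\eta n}\prod_j\exp\left(n\left[2\eta l_j-c(l_j-1+e^{-l_j})\right]\right).$$
Each bracket is at most $C\eta$. If $|q|\ge q_0$, then some $l_j\ge q_0^2/2$, and for small $\eta$ its bracket is at most $-cq_0^4$. Hence $\pi(Q)\le e^{-cn}$ for $|q|\ge q_0$. With Step 3, this proves the bound on $\mathbf EZ_*$.

*Step 5: cancellation.* Let $k=\lceil1/\gamma\rceil$ and $\Delta\le\tau:=n^{-1/2+2\gamma}$. Substitute (9) into (7). By Steps 3 and 4 and (10), we may restrict to $|q|\le\tau$ and $|y|\le\tau$, with an error smaller than any power of $n$.

On this region $\mathcal R=O(n\tau^3)=o(1)$. Up to an error $O((n\tau^3)^k)$, we can expand $e^{\mathcal R}$ as a bounded number of products of monomials of $\mathcal R$. Define the *excess* of such a product to be the sum of $(\text{degree}-2)$ over its monomials. Since $n\tau^2\ge1$, a product of excess $j$ is $O((n\tau^3)^j)$, coefficients included.

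The other terms on the right of (8) are even in each $q_{jl}$. So a product contributes to (7) only if the edges with odd total exponent are exactly those of the cycle $12,23,\dots,k1$. We claim that such a product has excess at least $k-2$.

Suppose an edge has odd exponent in two of the monomials. Replace them by their product divided by the square of that edge. The new monomial is closed, since each of the old ones retains a factor at each endpoint of the edge. The excess and the total parities do not change. Repeat this until each edge has odd exponent in at most one monomial.

Now each cycle edge is odd in exactly one monomial, and no other edge is odd in any. Consider a monomial with $k'$ odd edges.

- If $k'=k$, its excess is at least $k-2$.
- If $k'=0$, its excess is positive.
- If $0<k'<k$, its odd edges form disjoint paths, with at least two distinct ends. Divide out one copy of each odd edge. What remains meets every end and has even edge exponents, so its degree is at least two. The excess is therefore at least $k'$.

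Summing over the monomials proves the claim.

It remains to bound the surviving terms. We have $|e^{\psi(s_0+\mathrm iy_j)}|\le e^{\psi(s_0)}$, and $C_{n,k}$ times the Gaussian integral over $q$ is $O(1)$. By (11), the prefactors and the integral over $y$ together contribute $O((\sqrt n\tau)^k)$. Therefore
$$\mathbf E\operatorname{tr}M^k\le C\tau^k(\sqrt n\tau)^k(n\tau^3)^{k-2}\le Cn^{-k+1+10\gamma k}.\qquad\square$$

The Kac–Rice formula weights $U$ by
$$\mathcal D=\det\left(U^\top DU+T(a\cdot h)\,\mathrm{Id}\right).$$
We check that this weight is harmless.

**Lemma 12** *We have $\|\mathcal D\|_2\le(n+2)\,\mathbf E\mathcal D$ and $\mathbf E[\mathcal D\,|K|]\ge cP\,\mathbf E\mathcal D$.*

**Proof:** Write the columns of $U$ in an eigenbasis of $D_a$. By Cauchy–Binet, $\mathcal D$ is a nonnegative combination of squared minors of $U$, with coefficients that depend only on the set of rows. A squared $j\times j$ Gaussian determinant has mean $j!$ and second moment $j!(j+2)!/2$. Minkowski's inequality gives the first claim.

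Let $U_1$ be the first column of $U$. Given $U_1$, a squared $j\times j$ minor that uses this column has mean $(j-1)!$ times the squared norm of the entries of $U_1$ that it uses. A fraction $j/n$ of the sets of $j$ columns contain the first column. Hence
$$\mathbf E[\mathcal D\mid U_1]=\frac{\mathbf E\mathcal D}n\left(\pi_0+U_1^\top\Pi U_1\right),$$
where $\pi_0\ge0$, $0\preceq\Pi\preceq\mathrm{Id}$, $\Pi a=0$ and $\pi_0+\operatorname{tr}\Pi=n$.

By rotation invariance, $\mathbf E[\mathcal D|K|]/P=\mathbf E[\mathcal D\mid rU_1<h]$. Under this conditioning, $rU_1$ is distributed as the vector $Y^*$ of Step 2 given $a\cdot Y^*=0$. Let $\Sigma_*\preceq2\,\mathrm{Id}$ be the covariance of $Y^*$, which is diagonal in the original coordinates.

For nonzero $f\perp a$, Lemma 4(b) bounds the joint density of $(a\cdot Y^*,f\cdot Y^*)$ from above, and the density of $a\cdot Y^*$ at $0$ from below. This bounds the conditional density of $f\cdot Y^*$ from above, and so
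$$\mathbf E[(f\cdot Y^*)^2\mid a\cdot Y^*=0]\ge c\,f^\top\left(\Sigma_*-\frac{\Sigma_*aa^\top\Sigma_*}{a^\top\Sigma_*a}\right)f .$$
The subtracted matrix has trace at most $2$.

Since $v\to1$ as $h\to0$, the first two regularity conditions give a constant $h_0>0$ such that at most $(1-c)n$ indices have $h_i<h_0$. At all other indices, $(\Sigma_*)_{ii}\ge c$. Therefore
$$\mathbf E[\pi_0+U_1^\top\Pi U_1\mid rU_1<h]\ge c\left(\pi_0+\operatorname{tr}\Pi-\#\{i:h_i<h_0\}\right)-C\ge cn.\qquad\square$$

The next lemma lets us handle hypotheses that are not halfspaces. Identify $\hat w^\perp$ with $\mathbf R^n$, and put $w(e)=\cos\theta'\,\hat w-\sin\theta'\,e$.

**Lemma 13** *Let $\nu$ be a probability measure on $S^{n-1}$. Suppose that one hypothesis has error less than $\epsilon$ on the target $w(e)$ for $\nu$-almost every $e$. Then, for independent $e,e'\sim\nu$,*
$$|\mathbf Ee|^2+\mathbf E(e\cdot e')^2\ge\frac{c\Delta}{\log(1/\Delta)} .$$

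**Proof:** Call the left side $\tau$. Write a Gaussian test point as $(y,\xi)\in\mathbf R\times\mathbf R^n$. Its label under $w(e)$ is $\operatorname{sign}(y\cot\theta'-\xi\cdot e)$. Let $\bar f(y,\xi)$ be the $\nu$-average of this label. Every hypothesis has average error at least $(1-\mathbf E|\bar f|)/2$.

Given $y$, each label has mean $f_0=2\Phi(y\cot\theta')-1$, and $\mathbf E|f_0|=1-2\theta'/\pi$. By the Hermite expansion, the conditional covariance of the labels under $w(e)$ and $w(e')$ is $\sum_{j\ge1}c_j^2(e\cdot e')^j$, where $\sum c_j^2=1-f_0^2$. So
$$\mathbf E[\bar f^2\mid y]\le f_0^2+\tau(1-f_0^2).$$
It follows that
$$\mathbf E|\bar f|-\mathbf E|f_0|\le\mathbf E\min\left(\sqrt\tau,\frac{\tau(1-f_0^2)}{2|f_0|}\right)\le C\theta\tau\log(2+1/\tau).$$
The average error is thus at least $\theta'/\pi-C\theta\tau\log(2+1/\tau)$. It is less than $\theta/\pi$ by assumption, and $\theta'-\theta\ge c\theta\Delta$. The claim follows. □

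**Lemma 14** *Conditionally on $\hat h=h$ and $\hat\Delta=\Delta$, any learner has error less than $\epsilon$ with probability at most $n^{-1+14\gamma}/\Delta$.*

**Proof:** We may assume $\Delta\ge n^{-1+14\gamma}$. A critical point of $L(bX\,\cdot)$ on the sphere has a positive Lagrange multiplier, so it is nondegenerate and equals $\hat w$. Apply Lemma 3 on $S^n$, with the weight $2^m1[Xw>0]$.

Write $U=X|_{\hat w^\perp}$ and $w=w(e)$. Then $Xw>0$ is equivalent to $e\in K$. Lemma 3 shows that, given $\hat h=h$ and $\hat\Delta=\Delta$, the pair $(U,e)$ has density proportional to $\mathcal D\,1[e\in K]$. The reference measure is the Gaussian law of $U$ used above, times the uniform law of $e$. Given the labeled sample as well, $e$ is uniform on $K$.

Consider any hypothesis. Let $\beta P$ be the measure of the set of $e\in K$ on which its error is less than $\epsilon$. If $\beta>0$, let $\nu$ be uniform on that set. The left side in Lemma 13 is at most each of
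$$2\tau_*+\frac{2Z_*}{\beta^2}\qquad\text{and}\qquad\frac{\|M\|}\beta+\tau_*^2+\frac{Z_*}{\beta^2}.$$

If $\Delta>n^{-1/2+2\gamma}$, use the first bound. For small $\eta$, the term $2\tau_*$ is less than half the right side in Lemma 13. Otherwise use the second bound, in which $\tau_*^2$ is negligible in the same way. In both cases,
$$\beta\le\beta_*:=n\sqrt{Z_*}+\frac{C\|M\|\log n}\Delta\,1[\Delta\le n^{-1/2+2\gamma}].$$

By Lemma 12, the probability of success is at most $C\,\mathbf E[\mathcal D\beta_*]/\mathbf E\mathcal D$. By Cauchy–Schwarz and Lemma 11, the first term of $\beta_*$ contributes less than any power of $n$.

For the second term, take $k=\lceil1/\gamma\rceil$. Interpolation gives $\|\mathcal D\|_{k/(k-1)}\le(n+2)^{2/k}\,\mathbf E\mathcal D$. Since $M$ is positive semidefinite, Hölder's inequality bounds the contribution by
$$\frac{Cn^{2/k}\log n}\Delta\left(\mathbf E\operatorname{tr}M^k\right)^{1/k}\le\frac{Cn^{-1+13\gamma}\log n}\Delta .\qquad\square$$

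**Proof of Theorem 1:** Fix $\eta$ as above. Suppose that $|x|\le c\sqrt n$, with $c$ sufficiently small. Put $\omega=|x|+n^{14\gamma}$ and $\Delta_1=n^{-1+14\gamma}$.

By Lemma 7(a), our learner fails on each target with probability at most
$$\Phi(-x)\exp(C\omega^3/\sqrt n).\tag{12}$$
To cover the target $w=0$, it can return the constant hypothesis when all labels are positive. This adds at most $2^{-m}$ to the failure probability, which (12) absorbs.

By Lemmas 9 and 14, every learner fails on a uniformly random target with probability at least
$$\mathbf E\left[\left(1-\frac{\Delta_1}{\hat\Delta}\right)1[\hat\Delta\ge\Delta_1]\right]-e^{-c_\eta n}\ \ge\ \int_{\Delta_1}^{n^{-1/2}}\mathbf{Pr}(\hat\Delta\ge\Delta)\,\frac{\Delta_1\,d\Delta}{\Delta^2}-e^{-c_\eta n}.$$
On the range of integration, Lemma 7(a) gives
$$\mathbf{Pr}(\hat\Delta\ge\Delta)\ge\Phi(-x)\exp\left(-C\omega^3/\sqrt n-C\omega\sqrt n\,\Delta\right).$$
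The measure $\Delta_1\Delta^{-2}d\Delta$ has mass $1-n^{-1/2+14\gamma}$ there, and first moment at most $\Delta_1\log n$. The term $e^{-c_\eta n}$ is negligible for small $c$. By Jensen's inequality, every learner therefore fails on some target with probability at least
$$\Phi(-x)\exp(-C\omega^3/\sqrt n).\tag{13}$$
The same lower bound holds for learners with fewer examples, since examples can be ignored.

Let $x_0=\Phi^{-1}(1-\delta)$. Then $x_0\ge-3$ and $x_0^2\le9+2\log(1/\delta)$. Suppose first that $d$ is large and that $\log(1/\delta)\le c'd$ for a small constant $c'$. For a large constant $C'$, chosen before $c'$, put
$$y=C'\,\frac{(|x_0|+n^{14\gamma})^3}{(1+|x_0|)\sqrt n}\le\frac{1+|x_0|}8 .$$
The derivative of $-\log\Phi(-x)$ is at least $c(1+|x|)$ for $x\ge-4$. So (12) is less than $\delta$ for $x\in[x_0+y,x_0+2y]$, and (13) is greater than $\delta$ for $x\in[x_0-2y,x_0-y]$. Each interval contains a value of $x$ that corresponds to an integer $m$.

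Counting the extra example used for the radii, the sample complexity differs from $\alpha d+x_0\sqrt{Vd}$ by at most
$$2y\sqrt{Vd}+1\le C\,\frac{d^{42\gamma}+\log(1/\delta)}\epsilon .$$

In the remaining cases, $d=O(1+\log(1/\delta))$. The sample complexity is $O((d+\log(1/\delta))/\epsilon)$ by [Han16], and so are the two main terms by Lemma 5. The same bound on the difference follows. Replacing $\gamma$ by $\gamma/42$ completes the proof. □

Two questions remain open. One is whether $d^\gamma$ can be replaced by a constant. The other is to find the leading constant for every value of the ratio $\log(1/\delta)/d$.
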